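# LOWER BOUNDS ON ROUNDS OF COMPARISONS IN ACYCLIC NETWORKS WITH MARKOVIAN ARC COSTS

Claude

*Autonomous unpublished manuscript*

A vehicle facing an arc whose cost is driven by a $K$-state Markov chain must decide in which states to leave and in which to wait. Psaraftis and Tsitsiklis (1993) solved this problem in at most $K$ policy iterations, and its extension to an acyclic network of $n$ nodes in $O(nK)$. We show that, measured in rounds of comparisons, these bounds can be improved by only a logarithmic factor. In one round, a procedure may test the signs of polynomially many polynomials of polynomial degree in the costs. Even with randomization and advance knowledge of the chains, $\Omega(K/\log K)$ rounds are needed in the worst case for an arc, and $\Omega(nK/\log(nK))$ for a network. For transition probabilities of polynomial bit length and bounded out-degree, both orders are attained if computation between rounds is free. The proofs rest on an explicit example. Varying the waiting cost alone produces at most $K$ different sets of waiting states, but with one more linear cost parameter, each of the $2^K-1$ stationary policies can be the unique optimum. We also obtain an $\Omega(\sqrt K)$ time bound for parallel machines with $2^{\sqrt K}$ processors and no bit operations.

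---

We consider the routing problem of Psaraftis and Tsitsiklis (1993). A vehicle travels from node 1 to node $n$ of a directed acyclic graph. Each node carries an irreducible Markov chain with $K\ge2$ states, and the chains are independent and stationary. The vehicle sees only the state of its current node, which determines the costs of the outgoing arcs. It may leave at once, or pay $C>0$ and wait for one transition. The objective is to minimize expected total cost.

The algorithms given for this problem alternate between computing linear functions of the costs and comparing them. Each batch of comparisons determines what is computed next. For one arc, policy iteration uses at most $K$ such batches, and the network algorithm repeats this at each node. Could a method that examines many policies at once, or makes cleverer comparisons, finish in far fewer batches?

The following conventions make the question precise.

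1. The graph and the transition matrices are fixed and known. The input consists of the arc costs and $C$, all positive real numbers. Lower bounds in this setting also hold when the matrices are part of the input.

2. A *procedure* works in rounds $t=1,\dots,T$. In round $t$ it selects at most $w$ real polynomials in the costs, of degree at most $D_t$, and learns their signs. The selection may depend arbitrarily on earlier answers and on coin tosses. We call $w\ge2$ the *width* and $D=\max_tD_t\ge 1$ the *degree*. The output depends only on the answers and the coins.

3. Only rounds are counted. The cost of a fixed policy is linear in the input. Hence an iteration of successive approximations, of policy iteration, or of the parametric simplex method is a round of degree one and width $O(K^2)$.

4. A randomized procedure must be correct with probability at least $2/3$ on every input. Logarithms are to base 2, and we write
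$$Q=\prod_{t=1}^T(12\,wD_t)^2 .$$

Earlier work points in several directions. Gast, Gaujal and Khun (2023) reduced the operation count for the closely related computation of Gittins indices below $K^3$. Papadimitriou and Tsitsiklis (1987) proved that general Markov decision problems are P-complete, which is conditional evidence against fast parallel algorithms. The closest unconditional result we know is that of Borzechowski and Weber (2023). They prove a linear lower bound for deterministic algorithms that solve P-matrix complementarity problems by inspecting one sign pattern, belonging to one basis, at a time. Our procedures may make many tests at once, and the tests may be nonlinear, randomized and unrelated to any policy.

Mulmuley (1999) derived parallel lower bounds for network flows from one-parameter families with many breakpoints, and our counting argument follows his approach. For a single arc, however, no one-parameter family of costs has more than $2K$ breakpoints. We therefore construct a two-parameter family. A similar jump from linear to exponential behavior was found for monotone parametric minimum cuts by Allman, Lo and McCormick (2022). Our example uses repeated folding, a device familiar from Ben-Tal and Nemirovski (2001) and Montúfar et al. (2014). Here the folds must be produced with nonnegative weights and one state each.

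Section 1 treats an individual arc. It gives the example, the lower bound, a sharper bound for deterministic linear tests that holds for almost every chain, and a matching procedure. Section 2 treats the network. Section 3 discusses what the bounds leave open.

## 1. THE INDIVIDUAL ARC

Let $P$ be the transition matrix, $\pi$ its stationary distribution, and $f_k$ the arc cost in state $k$. As shown by Psaraftis and Tsitsiklis, the optimal costs are the unique solution of
$$X_k=\min\{f_k,\;C+(PX)_k\},\qquad k=1,\dots,K. \tag{1}$$
State $k$ is *green* if the first term is strictly smaller, *red* if the second is, and *tied* otherwise. Some state is green, since otherwise multiplying $X=C\mathbf 1+PX$ by $\pi$ would give $C=0$.

We identify a stationary policy with the nonempty set $G$ of states in which the vehicle leaves. It is optimal if and only if $G$ contains all green states and no red ones.

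Psaraftis and Tsitsiklis proved that the red set changes at most $K-1$ times as $C$ varies. More generally, $X_k$ is a concave function of $(f,C)$ bounded above by $f_k$, so the set of costs with $X_k=f_k$ is convex. Along any line in the space of costs, the red set therefore changes at most $2K$ times. We will see that a plane behaves very differently.

### 1.1. A Folding Recursion

Fix an integer $r\ge1$ and a number $R>0$, and let $d_k=5^{r+2-k}R$. Given $(x,y)$, define
$$z_1=x+y,\qquad z_2=x+2y,\qquad z_{k+2}=2z_{k+1}+|z_k|-d_k\quad(1\le k\le r). \tag{2}$$
Write $z^+=\max\{z,0\}$ and $z^-=z^+-z$. By (2), the second difference $z_{k+2}-2z_{k+1}+z_k$ equals $2z_k^+-d_k$. Summing twice gives
$$z_k=x+ky-c_k+\sum_{j\le k-2}2(k-1-j)\,z_j^+,\qquad c_k=\sum_{j\le k-2}(k-1-j)\,d_j. \tag{3}$$
Form (2) will be used to control the signs. Form (3) has nonnegative weights, which allows it to be realized by a Markov chain.

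**Lemma 1.** *Prescribe any strict signs for $z_1,\dots,z_r$ and any values in $[-R,R]$ for $z_{r+1}$ and $z_{r+2}$. Some $(x,y)$ produces these signs and values, with $|z_k|\le2d_k$ for all $k$. If $R$ and the prescribed values are integers, so are $x$ and $y$.*

**Proof.** Let $\sigma_k\in\{-1,1\}$ be the prescribed signs. For $k=r,\dots,1$, set
$$z_k=\sigma_k\,(d_k+z_{k+2}-2z_{k+1}).$$
By induction, $|z_{k+2}-2z_{k+1}|\le 2d_{k+2}+4d_{k+1}=\tfrac{22}{25}d_k$. The expression in parentheses thus lies strictly between $0$ and $2d_k$. Hence $z_k$ has the required sign and size, and the recursion in (2) holds. Finally, take $y=z_2-z_1$ and $x=2z_1-z_2$. ∎

### 1.2. Every Policy in One Plane

For a nonempty set $G\subseteq\{1,\dots,K-1\}$, let $\tau$ be the time needed to reach $G$ from state $K$, and let $s_\tau$ be the state reached. Define
$$\gamma_G=\frac{f_K-E[f_{s_\tau}]}{E[\tau]},\qquad \gamma=\max_G\gamma_G .$$
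Starting from $K$, policy $G$ costs less than $f_K$ exactly when $C<\gamma_G$. Therefore state $K$ is red for $C<\gamma$ and green for $C>\gamma$. We call $\gamma$ the *critical waiting cost* of state $K$.

**Theorem 1.** *For every $K\ge2$, there are an irreducible chain, whose transition probabilities have a common denominator less than $3^K$, and arc costs $f(y)$, affine in $y$ and positive on an interval $I$, with the following properties.*

a. *Each of the $2^K-1$ stationary policies is the unique optimal one for some $y\in I$ and $C>0$. At these points, all costs are rational numbers of $O(K)$ bits.*

b. *Each of the $2^{K-1}-1$ affine functions $\gamma_G(y)$ is positive and strictly larger than all the others on some open subinterval of $I$.*

Both counts are the largest possible.

**Proof.** Use (2) with $r=K-1$ and $R=1$. Let $t_k=k$ for $k<K$, and $t_K=K+1$. Put
$$\zeta_k=z_{t_k},\qquad b_k=c_{t_k},\qquad a_{kj}=2(t_k-1-j)\quad(j<k).$$
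Then $a_{kj}\ge0$ and $a_{Kj}>0$, and (3) becomes
$$\zeta_k=x+t_ky-b_k+\sum_{j<k}a_{kj}\zeta_j^+,\qquad k=1,\dots,K. \tag{4}$$

Define integers $h_k=1+\sum_{j<k}a_{kj}h_j$, and let $H=h_K$. The number $h_k$ is term $t_k$ of the sequence $1,1,3,7,17,\dots$, in which each term is twice the previous term plus the one before it. Thus $h_k\le H<3^K$.

From state $k$, the chain moves to $j<k$ with probability $a_{kj}h_j/H$ and to $K$ with probability $1/H$. With the remaining probability $1-h_k/H$, it stays at $k$. The chain is irreducible, and every vector $v$ satisfies
$$H(v-Pv)_k=h_kv_k-\sum_{j<k}a_{kj}h_jv_j-v_K. \tag{5}$$

Define the arc costs recursively by
$$h_kf_k=B+t_ky-b_k+\sum_{j<k}a_{kj}h_jf_j. \tag{6}$$
Each $f_k$ is a convex combination of the numbers $B+t_jy-b_j$. We can therefore choose an integer $B=2^{O(K)}$ that makes all costs positive on $I=[-3\cdot5^K,\,3\cdot5^K]$. The values of $y$ supplied by Lemma 1 lie in the interior of $I$.

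Given any $(x,y)$, set
$$X_k=f_k-\zeta_k^+/h_k,\qquad C=(B-x-X_K)/H .$$
Substituting in (5), and using (6) and then (4), we obtain
$$H(X-PX)_k=B+t_ky-b_k-\zeta_k^++\sum_{j<k}a_{kj}\zeta_j^+-X_K=HC-\zeta_k^- .$$
Thus
$$X_k=f_k-\zeta_k^+/h_k=C+(PX)_k-\zeta_k^-/H. \tag{7}$$
Multiplying by $\pi$ gives $C=\sum_k\pi_k\zeta_k^-/H$, which is positive whenever some $\zeta_k$ is negative. In that case, (7) shows that $X$ solves (1). Moreover, state $k$ is green, tied or red according as $\zeta_k$ is negative, zero or positive.

For part a, apply Lemma 1 with $z_{r+1}=0$ and $z_{r+2}=\pm1$, choosing the signs so that $\zeta$ is negative on $G$ and positive elsewhere. Then $G$ is uniquely optimal. The numbers $x$, $y$, $h_kf_k$ and $H^2C$ are integers of magnitude $2^{O(K)}$.

For part b, let $G\subseteq\{1,\dots,K-1\}$ be nonempty. Choose the signs of $\zeta_1,\dots,\zeta_{K-1}$ in the same way, but take $z_{r+1}=z_{r+2}=0$. State $K$ is now tied and $G$ is optimal, so $\gamma_G(y)=C>0$.

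Any other nonempty $G'\subseteq\{1,\dots,K-1\}$ takes a strictly suboptimal action at some $j<K$. Under $G'$, a vehicle starting in $K$ waits, and then finds state $j$ with positive probability. Its expected cost therefore exceeds $C+(PX)_K=f_K$, which means that $\gamma_{G'}(y)<C$. These strict inequalities persist near $y$. ∎

As an illustration, $K=3$ gives
$$P=\frac17\begin{pmatrix}6&0&1\\0&6&1\\4&2&1\end{pmatrix},\qquad f=B\mathbf 1+\Big(y,\;2y,\;\frac{12y-275}{7}\Big),$$
and
$$\gamma_{\{2\}}=\frac{-4y-550}{245},\qquad\gamma_{\{1\}}=\frac{20y-1100}{147},\qquad\gamma_{\{1,2\}}=\frac{16y-1650}{49}.$$
These three functions are the unique maximum at $y=-200$, $100$ and $150$, respectively.

Part b also applies to the index of Gittins (1979). Take the rewards $(I-P)f(y)$. The discounted index of state $K$ is the maximum, over stopping sets $G\subseteq\{1,\dots,K-1\}$, of a ratio that is affine in $y$. As the discount factor tends to 1, this ratio tends to $\gamma_G(y)$, or to $0$ if $G$ is empty. For a discount factor close enough to 1, a single Gittins index thus has at least $2^{K-1}-1$ linear pieces along a line of reward vectors.

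### 1.3. The Lower Bound

We use the following case of a theorem of Warren (1968). For $m\ge2$, any $m$ real polynomials of degree at most $D$ in two variables take at most $(6mD)^2$ sign vectors with no zero entry. Replacing each polynomial $g$ by the pair $g\pm\eta$, for small $\eta>0$, shows that $w$ polynomials take at most $(12wD)^2$ sign vectors, zeros included.

Consider a question about the optimal policy, and a plane in the space of costs. A segment of positive length in this plane is a *boundary segment* if there is a direction $v$ in the plane with the following property. For all sufficiently small $\varepsilon>0$ and all $\xi$ in the segment, $\xi+\varepsilon v$ and $\xi-\varepsilon v$ are valid inputs with no correct answer in common.

**Lemma 2.** *If a plane contains boundary segments on $N$ different lines, every randomized procedure that answers the question has $Q\ge N/3$.*

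**Proof.** Fix the coins and restrict the inputs to the plane. By Warren's bound, there are at most $Q_t=\prod_{s\le t}(12wD_s)^2$ possible histories after $t$ rounds, where $Q_0=1$. Let $\Phi$ be the product of all tests made after any of these histories, omitting tests that vanish identically on the plane. Then $\Phi$ is a nonzero polynomial on the plane, and
$$\deg\Phi\le\sum_{t=1}^TwD_tQ_{t-1}\le\sum_{t=1}^T(Q_t-Q_{t-1})\le Q .$$
So $\Phi$ vanishes identically on at most $Q$ lines, and has finitely many zeros on any other line.

Choose one of the $N$ segments uniformly, and a point $\xi$ uniformly on it. With probability at least $1-Q/N$, we have $\Phi(\xi)\ne0$. In this event, all inputs in the plane near $\xi$ produce the same history. For small $\varepsilon$, the procedure then errs on at least one of $\xi\pm\varepsilon v$.

Now choose the sign at random, average over the coins, and let $\varepsilon\to0$. Fatou's lemma gives $\tfrac13\ge\tfrac12(1-Q/N)$. ∎

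**Theorem 2.** *For the chain of Theorem 1, a randomized procedure has $Q\ge2^{K-4}$, and hence*
$$T\ge\frac{K-4}{2\log(12wD)},$$
*if it performs either of the following tasks:*

a. *finding an optimal policy, even if only on the $O(K)$-bit inputs of Theorem 1a;*

b. *deciding, for real inputs, whether state $K$ is red or green, with either answer allowed in a tie.*

**Proof.** The inputs of Theorem 1a lie in one plane and have $2^K-1$ different answers. With its coins fixed, the procedure has at most $Q$ histories on this plane. Averaging over the inputs gives $Q\ge\frac23(2^K-1)$, which proves part a.

By Theorem 1b, the graph $C=\gamma(y)$ contains boundary segments on $2^{K-1}-1$ different lines, with $v$ in the direction of $C$. Lemma 2 gives $Q\ge(2^{K-1}-1)/3\ge2^{K-4}$. ∎

When $w$ and $D$ are polynomial in $K$, the bound is $\Omega(K/\log K)$.

The theorem also covers computations in which the degrees grow exponentially. Consider a machine with $w$ processors. In one step, each can add, subtract, multiply, divide or compare two real numbers. Arbitrary real constants are allowed, but addresses and control flow depend on the costs only through comparisons. In particular, there is no rounding and no access to bits.

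**Corollary 1.** *If such a machine performs either task of Theorem 2 in $T$ steps, then*
$$T(T+1)+2T\log(24w)\ge K-4 .$$
*In particular, $T=\Omega(\sqrt K)$ when $w\le2^{\sqrt K}$.*

**Proof.** For given outcomes of the comparisons, each number held after $t$ steps is a ratio of polynomials of degree at most $2^t$. A comparison in step $t$ is settled by the signs of two polynomials of degree at most $2^t$. Apply Theorem 2 with width $2w$ and $D_t=2^t$. ∎

### 1.4. Almost Every Chain Is Hard for Linear Tests

The chain of Theorem 1 is special. For deterministic procedures of degree one, no special chain is needed. Call $P$ *generic* if all square submatrices of $I-P$ of order less than $K$ are nonsingular. Almost every stochastic matrix is generic, since the entries in any $K-1$ columns can be varied independently.

The next proof adds a halving argument to the lexicographic adversary of Borzechowski and Weber.

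**Theorem 3.** *If $P$ is generic, every deterministic procedure of degree one that finds an optimal policy has $T\ge(K-1)/\lceil\log w\rceil$.*

**Proof.** Fix $f_K$ at a large constant. The remaining costs are in affine one-to-one correspondence with the vector
$$q=(I-P)f-C\mathbf 1,$$
with $C=-\pi q$. Each test is then an affine function of $q$. We work near $q=-\mathbf e_K$, where $\mathbf e_j$ is the $j$th unit vector. All costs are positive there.

Associate with state $j$ a *red vector* $(I-P)\mathbf e_j$ and a *green vector* $-\mathbf e_j$. Suppose that $q=(I-P)u-v$, where $u,v\ge0$ have disjoint supports. Then $X=f-u$ solves (1). The red states are the support of $u$, and the green states are the support of $v$. By genericity, any $K$ of the $2K$ vectors are linearly independent, provided that one of them is green.

Suppose that $T\lceil\log w\rceil<K-1$. An adversary maintains a set $S$ of colored states, and a point $q$ that is a positive combination of the corresponding vectors. Initially $S=\{K\}$ and $q=-\mathbf e_K$. After each round, every test made so far will be either nonzero at $q$ or identically zero. Each change of $q$ is small enough to preserve all nonzero signs.

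Given a new round, the adversary first perturbs the existing coefficients. This makes nonzero every test whose linear part does not annihilate all the vectors of $S$. Call a test *pending* if it still vanishes at $q$ but is not identically zero.

The linear part of a pending test is nonzero and annihilates the $|S|$ chosen vectors, including $-\mathbf e_K$. It therefore annihilates at most $K-1-|S|$ of the $2(K-|S|)$ vectors of uncolored states. By averaging, one of these vectors is annihilated by fewer than half of the pending tests. The adversary adds a small positive multiple of that vector to $q$ and colors its state accordingly. After at most $\lceil\log w\rceil$ such additions, no test is pending. The adversary then reports the signs at $q$.

After the last round some state is still uncolored, and all points near $q$ give the same history. Completing the coloring in two different ways, with small coefficients, gives two inputs with the same history and different unique optimal policies. This is a contradiction. ∎

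### 1.5. A Matching Procedure

The logarithm in these bounds cannot be removed. We use a theorem of Kane, Lovett and Moran (2019, Theorem 1.6 of the arXiv version). A set of linear forms *infers* another form at a point if the signs of its members, and of their pairwise differences, at that point determine the sign of the other form. For integer forms in $m$ variables with $\ell_1$ norm at most $M\ge 2$, the theorem provides a number $\delta=O(m\log M)$ such that, at any point, every set of $\delta$ forms contains one that is inferred by the rest.

**Theorem 4.** *There is a constant $c$ with the following property. If the entries of $P$ have a common denominator at most $2^L$, where $L\ge1$, and $w\ge cK^8L^4$, then a randomized procedure of degree one finds an optimal policy in $O(1+K/\log w)$ rounds.*

**Proof.** Let $X^G$ be the cost vector of policy $G$. This policy is optimal if and only if the linear form $f_k-C-(PX^G)_k$ is nonpositive for $k\in G$ and nonnegative for $k\notin G$. There are at most $K2^K$ such forms, and their signs identify an optimal policy. By Cramer's rule, they can be scaled to have integer coefficients of size $2^{O(KL)}$. Thus $\delta=O(K^2L)$, and we choose $c$ so that $w\ge\delta^4$.

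Let $s=\lfloor\sqrt w\rfloor$. We run the sampling procedure of Kane, Lovett and Moran with samples of size $s$.

*STEP 1.* (**Initialize**) Let $U$ be the set of all the forms.

*STEP 2.* (**Test**) Draw $s$ members of $U$ uniformly without replacement, or all of $U$ if $|U|\le s$. In one round, test these forms and their pairwise differences.

*STEP 3.* (**Discard**) Remove the sampled forms and all forms that they infer. If $U$ is nonempty, return to Step 2.

In any set of $s+1$ forms, fewer than $\delta$ fail to be inferred by the other $s$. By symmetry, each round multiplies the expected size of $U$ by at most $\delta/(s+1)\le w^{-1/4}$. After $\lceil4\log(3K2^K)/\log w\rceil$ rounds, $U$ is empty with probability at least $2/3$. ∎

Theorems 2 and 4 give the worst-case order $\Theta(K/\log K)$ when $L$ is a fixed polynomial in $K$ that accommodates Theorem 1, and the width is a sufficiently large polynomial. The work between rounds in Theorem 4 is exponential, so it is not a practical alternative to policy iteration.

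## 2. THE ENTIRE NETWORK

Let $V_i(s)$ be the optimal cost from node $i$ in state $s$, and let $\bar V_i$ be its stationary average. The vector $V_i$ solves (1) with departure costs $\min_j\{f_{ij}(s)+\bar V_j\}$. The algorithm of Psaraftis and Tsitsiklis solves these problems in reverse topological order, using $O(nK)$ rounds of degree one.

Placing $n$ hard arcs in series does not give a lower bound of this order, because those arcs can be solved simultaneously. A further obstacle is that each node passes only one number, $\bar V_i$, to its predecessors. We use pairs of nodes to pass on the two numbers needed to continue the folding.

**Theorem 5.** *Let $K\ge3$, $m\ge1$ and $n=2m+3$. There is an acyclic network with $n$ nodes, $K$ states per node, out-degree at most three, and rational transition probabilities of length polynomial in $n$ and $K$, with the following property. Every randomized procedure that finds an optimal first action for real inputs has $Q\ge2^{m(K-2)}/3$, and hence*
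$$T\ge\frac{m(K-2)-2}{2\log(12wD)} .$$
*This holds even if $C=1$ and the costs of all but two arcs are fixed.*

**Proof.** We first construct a function with many boundary segments, and then realize it by a network.

*Composing the folds.* Let $r=K-2$. A *layer* takes $(x,y)$, runs (2), and outputs the pair $(z_{r+2},\,2z_{r+2}-z_{r+1})$. By (3), the two outputs are
$$O_t=x+ty+\sum_{j=1}^r(t-1-j)(2z_j^+-d_j),\qquad t=r+2,\;r+3. \tag{8}$$
In both, the coefficients of $x$, $y$ and every $z_j^+$ are strictly positive.

Compose $m$ layers, feeding the outputs of layer $\ell$ into layer $\ell+1$. Let $Z(x,y)$ be the first output of layer $m$, as a function of the input of layer 1. Layer $\ell$ uses the parameter $R_\ell$, where $R_m=1$ and $R_{\ell-1}=18\cdot5^{r+1}R_\ell$.

The inputs that Lemma 1 supplies for layer $\ell$ have magnitude at most $6\cdot5^{r+1}R_\ell$. They are produced by values of $z_{r+1}$ and $z_{r+2}$ in layer $\ell-1$ of magnitude at most $R_{\ell-1}$. We may thus apply the lemma backward through all the layers. For each $\sigma\in\{-,+\}^{mr}$, we obtain a point $\xi_\sigma$ at which $Z=0$ and the variables $z_1,\dots,z_r$ of the successive layers have the strict signs $\sigma$.

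Define an affine function $L_\sigma$ by replacing each $z_j^+$ in (3) and (8) by $z_j$ where $\sigma$ is positive, and by $0$ where it is negative. Its coefficient of $x$ is positive, and $Z=L_\sigma$ near $\xi_\sigma$.

Now evaluate $L_{\sigma'}$ at $\xi_\sigma$, for $\sigma'\ne\sigma$. Since all weights are nonnegative, no intermediate quantity exceeds its true value. At the first position where the signs differ, the replacement is strictly less than the true $z_j^+$. This loss reaches the final output through the positive coefficients of (8), so $L_{\sigma'}(\xi_\sigma)<0$. The $2^{mr}$ lines $L_\sigma=0$ are therefore distinct, and $Z$ changes sign across a segment of each.

*Realizing a layer.* Restrict the input of layer 1 to a square of side $2^{O(mK)}$ that has all the $\xi_\sigma$ in its interior. All quantities in all layers are then bounded by $2^{O(mK)}$. Set $C=1$, and allow negative arc costs for now.

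We start with two nodes, each having a single arc to the terminal node. These arcs cost $-x$ and $-y$, respectively, in every state, and the chains at these nodes are uniform. Suppose inductively that two nodes $i_1,i_2$ satisfy
$$\bar V_{i_1}=\kappa_1-x/\mu,\qquad\bar V_{i_2}=\kappa_2-y/\nu. \tag{9}$$
Here $(x,y)$ is the input of the current layer, $\kappa_1,\kappa_2$ are constants, and $\mu,\nu$ are positive integers. For each $t\in\{r+2,r+3\}$, we build a node with states $\alpha,\beta,1,\dots,r$, and with arcs to $i_1$, $i_2$ and the terminal node.

Let
$$h_k=\mu+k\nu+\sum_{j<k}2(k-1-j)h_j .$$
Define a stochastic matrix $J$ as follows. From $k$, it moves to $\alpha$, $\beta$ and $j<k$ with probabilities $\mu/h_k$, $k\nu/h_k$ and $2(k-1-j)h_j/h_k$. From $\alpha$ or $\beta$, it moves to a uniformly chosen state. This matrix is irreducible. Let $\rho$ be its stationary distribution.

We want the node to have the stationary distribution
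$$\pi_\alpha=\mu/N_t,\qquad\pi_\beta=t\nu/N_t,\qquad\pi_j=2(t-1-j)h_j/N_t,$$
where $N_t$ is the normalizing integer. To obtain it, take a small $\varepsilon>0$ and set
$$\theta_s=\varepsilon\rho_s/\pi_s<1,\qquad P=I-\operatorname{diag}(\theta)(I-J).$$
Then $P$ is irreducible and $\pi P=\pi$. If $F_s$ is the total cost of leaving in state $s$, equation (1) is equivalent to
$$V(s)=\min\{F_s,\;1/\theta_s+(JV)(s)\}. \tag{10}$$

In state $\alpha$, the arc to $i_1$ costs $-\kappa_1$. In state $\beta$, the arc to $i_2$ costs $-\kappa_2$. In state $k$, the arc to the terminal node costs
$$F_k=\frac1{\theta_k}-\frac{c_k}{h_k}+\sum_{j<k}J_{kj}F_j .$$
All other combinations of arc and state receive a constant cost too large to be used. We claim that (10) is solved by
$$V(\alpha)=-x/\mu,\qquad V(\beta)=-y/\nu,\qquad V(k)=F_k-z_k^+/h_k .$$
Indeed, (3) gives $1/\theta_k+(JV)(k)=F_k-z_k/h_k$, which verifies (10) at state $k$. As $\varepsilon$ decreases to zero, the $F_k$ increase, while $1/\theta_\alpha$ and $1/\theta_\beta$ tend to infinity. For small $\varepsilon$, leaving is therefore optimal at $\alpha$ and $\beta$ throughout the square, and the claim follows.

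Averaging with respect to $\pi$ and using (8), we find
$$\bar V=\kappa-O_t/N_t$$
for a constant $\kappa$. The two new nodes thus satisfy (9) for the next layer, with $N_{r+2}$ and $N_{r+3}$ in place of $\mu$ and $\nu$. All the integers $h_k$ and $N_t$ are $2^{O(mK)}$, so $\varepsilon=2^{-O(mK)}$ suffices. The transition probabilities have polynomial length.

*The first action.* In layer $m$, keep only the node with $t=r+2$, for which $\bar V=\kappa-Z/N_{r+2}$. Give node 1 a uniform chain, an arc to this node with cost $-\kappa$, and an arc to the terminal node with cost $0$, in every state. There are now $2m+3$ nodes. The first arc is uniquely optimal when $Z>0$, and the second when $Z<0$.

Finally, number the nodes topologically and add $(j-i)\Lambda$ to the cost of every arc $(i,j)$. This adds the same amount to all paths from a given node to node $n$, so it changes no decision. For large $\Lambda$, all costs are positive on the square. Lemma 2 now applies with $N=2^{mr}$. ∎

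For polynomial width and degree, Theorem 5 gives $\Omega(nK/\log(nK))$ rounds. The proof of Corollary 1 also gives $\Omega(\sqrt{nK})$ steps for a machine with $2^{\sqrt{nK}}$ processors.

The bound on rounds is again of the right order. With bounded out-degree, there are $2^{O(nK)}$ stationary policies. Each is characterized as optimal by the signs of $O(nK)$ linear forms in $O(nK)$ costs. If the transition probabilities have polynomial length, so do the coefficients of these forms. The procedure of Theorem 4 then needs $O(nK/\log(nK))$ rounds at a sufficiently large polynomial width.

## 3. CONCLUSIONS AND POSSIBLE EXTENSIONS

The algorithms of Psaraftis and Tsitsiklis use about one round of comparisons for each state of each node. We have shown that polynomially many simultaneous tests of polynomial degree can reduce this by only a logarithmic factor in the worst case. We have also shown that the monotone dependence of the policy on the waiting cost has no counterpart for two parameters: a single plane of costs can contain every policy as a unique optimum.

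Several questions remain.

1. Our bounds concern successive rounds of comparisons. They do not bound the total number of arithmetic operations. Nor do they bound the number of linear systems solved by a method that makes many successive comparisons between two solves.

2. The bounds concern exact optimality, and the chains of Theorems 1 and 5 have exponentially long holding times. Theorem 3 shows that slow mixing is not needed against deterministic linear tests. We do not know whether it is needed for the nonlinear bounds.

3. For parallel arithmetic machines with polynomially many processors, Corollary 1 gives $\sqrt K$ where one might expect nearly $K$. The loss comes from allowing the degree to double at every step. Counting degrees alone does not seem able to close this gap.

4. It would be interesting to attain the $O(K/\log K)$ rounds of Theorem 4 with only polynomial work between rounds.
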